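\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\FR}{\Omega}
\newcommand{\expect}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Smoothed Hoffman Constants and Almost Linear Time Kaczmarz Methods for Tensor Linear Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized Kaczmarz methods for linear feasibility converge at a rate set by the Hoffman constant, which can be exponentially large even for a well-conditioned blur. We determine its size in the presence of noise. Consider $N$ linear equalities and inequalities on bounded variables, given by a fixed rational stencil or, more generally, by a sparse banded t-product. We show that if the right-hand sides are independent with bounded densities, then with probability $1-o(1)$ either some $N^{o(1)}$ of the constraints are already infeasible, or the system is feasible and its Hoffman constant is at most $\exp(O(\sqrt{\log N}))$. The matrix is not perturbed and may be singular, and no Slater condition is assumed. As a result, the tensor Kaczmarz method of Zhang, Haddock and Needell runs in almost linear time. For noisy nonnegative deblurring, we further show that its mean squared distance to feasibility per pixel after $t$ sweeps is at most $\exp(-c\log^2t)$, uniformly in the image size. Both bounds are sharp up to the constant in the exponent. A block method with overlapping windows reduces the number of sweeps to a polylogarithm.
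\end{abstract}

\section{Introduction}
Blurring and other shift-invariant operations on images are naturally written with the tensor t-product \cite{KM,KBHH}. A system of equations $\A\ast\X=\B$ splits under the discrete Fourier transform into small independent systems, from which its conditioning can be read off. Entrywise inequalities do not split in this way. An example is the formulation of noisy deblurring used by Zhang, Haddock and Needell \cite{ZHN},
\begin{equation}\label{eq:deblur}
\tilde\B-\epsilon\le\A\ast\X\le\tilde\B+\epsilon,\qquad \X\ge0,
\end{equation}
where $\tilde\B=\A\ast\X^\circ+\mathcal N$ for an image $\X^\circ\ge0$, and the entries of $\mathcal N$ are independent and uniform on $[-\epsilon,\epsilon]$. This paper asks how the cost of solving such problems grows with their size.

\subsection{Randomized Kaczmarz for linear feasibility}
The randomized Kaczmarz (RK) method \cite{SV} projects the iterate onto one sampled equation at a time. Leventhal and Lewis \cite{LL} extended it to inequalities and proved
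\[
\expect[\dist(x^+,\FR)^2\mid x]\le\left(1-\frac1{\gamma^2\norm{A}_F^2}\right)\dist(x,\FR)^2 .
\]
Here $x^+$ is the next iterate, $\FR$ is the feasible region, and $\gamma$ is the Hoffman constant \cite{Hoffman}: the largest ratio between the distance of a point to $\FR$ and the norm of its constraint violations. Block variants were analyzed for equations in \cite{NT}, and for inequalities with an obtuse row paving in \cite{BN}. A tensor variant for equations appears in \cite{MM}.

In \cite{ZHN}, block and tensor methods were given for general linear constraints, among them the method TRK-L that is applied there to \eqref{eq:deblur}. All of their rates are stated in terms of $\gamma$, which is shown to be finite but is not estimated.

\subsection{The size of the Hoffman constant}
The known characterizations of $\gamma$ range over exponentially many submatrices \cite{PVZ}; see \cite{CMY} for recent explicit bounds on restricted versions. If the feasible region is bounded and some point satisfies every inequality with a margin, then Robinson's argument \cite{Robinson} bounds $\gamma$ in terms of the inverse margin. However, the best margin in \eqref{eq:deblur} can be of order $\epsilon/N$, where $N$ is the number of pixels. This happens, for example, when $\A\ge0$ and $\X^\circ=0$. The same small margin prevents the approximation schemes of \cite{FKMS,Sherman} from giving almost linear running times at high accuracy. Decay of sensitivity in graph-structured programs is proved in \cite{SAZ}, where a uniform constraint qualification is a hypothesis.

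Smoothed analysis \cite{ST} gives polynomial bounds on condition measures of linear programs when every entry of the matrix is perturbed \cite{BD,DST}. Such a perturbation destroys both sparsity and the t-product structure. In the worst case, the interior point method of \cite{DGLSY} solves linear programs on two- and three-dimensional grids in $\tilde O(N^{3/2})$ and $\tilde O(N^{11/6})$ operations. To our knowledge, neither a subpolynomial bound on $\gamma$ nor an almost linear high-accuracy running time was known for \eqref{eq:deblur}.

\subsection{Contributions}
We study systems of the form
\begin{equation}\label{eq:sys}
a_i^Tx-b_i\in I_i\quad(i=1,\dots,N),\qquad x\in Q,
\end{equation}
where $a_i^T$ is the $i$-th row of $A$, each $I_i$ is a nonempty closed interval (possibly a point or a half-line), and $Q$ is a nonempty closed box with sides of length at most $D$. The matrix is \emph{local} in the sense of Section~\ref{sec:prelim}. This covers stencils in any dimension, and t-products with a bounded number of nonzero banded frontal slices in arbitrary positions. Only $b$ is random: its entries are independent, with arbitrary densities bounded by $\phi$. In this summary, $D\phi$ is fixed and the entries of $A$ come from a fixed finite set of rationals.

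Our main result, Theorem~\ref{thm:main}, is the following alternative. With probability $1-o(1)$, either some $N^{o(1)}$ constraints have no common solution in $Q$, or the whole system is feasible and
\begin{equation}\label{eq:headline}
\gamma\le\exp\big(C\sqrt{\log N}\big).
\end{equation}
Nothing is assumed about the singular values of $A$, and the distribution of $b$ may lie exactly at the threshold of feasibility. In the feasible case, RK and TRK-L reduce the distance to $\FR$ by a factor $\zeta$ in $N^{1+o(1)}\log(1/\zeta)$ operations. For a fixed finite set of real entries, as in a truncated Gaussian kernel, the same holds with $N^{o(1)}$ on the right of \eqref{eq:headline}.

For problems with a ground truth, such as \eqref{eq:deblur}, we obtain bounds that are polynomial in $D\phi$. We also obtain a convergence law that does not involve $N$: after $t$ sweeps through the data,
\begin{equation}\label{eq:headline2}
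\frac1N\,\expect\dist(x^{(t)},\FR)^2\le C\exp(-c\log^2t).
\end{equation}
Both \eqref{eq:headline} and \eqref{eq:headline2} are attained, up to the constant in the exponent, by a two-pixel blur with condition number at most $3$. Finally, a block method that projects onto windows of radius $O(\log N)$ needs only polylogarithmically many sweeps, with no obtuseness condition.

The proof of the main result is modeled on proofs of Anderson localization near a spectral edge \cite{FS,Wegner,AW}, with Lagrange multipliers in the role of eigenfunctions. The noise model, and the device of exposing all but one coordinate, follow Beier and V\"ocking \cite{BV}.

\subsection{Organization}
Section~\ref{sec:prelim} defines local systems and collects basic facts. Section~\ref{sec:main} proves the smoothed bound. Section~\ref{sec:planted} treats problems with a ground truth and presents the block method. Section~\ref{sec:lower} gives matching lower bounds and compares the methods, and Section~\ref{sec:conclude} concludes.

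\section{Preliminaries}\label{sec:prelim}
Unmarked norms are Euclidean or spectral. The residual of \eqref{eq:sys} is
\[
\res(x):=\Big(\sum_i\dist(a_i^Tx-b_i,I_i)^2+\dist(x,Q)^2\Big)^{1/2}.
\]
If $\FR\ne\emptyset$, then $\gamma$ is the least constant with $\dist(x,\FR)\le\gamma\res(x)$ for all $x$. This agrees with \cite{ZHN} when the intervals and the box are written as linear constraints. A set of rows is \emph{feasible} if some $x\in Q$ satisfies its constraints.

Problem \eqref{eq:deblur} has no explicit upper bounds, but they are implied. Suppose that $A\ge0$, that each column $j$ has an entry $a_{ij}\ge a_*>0$, and that $a_*D\ge\max_ib_i+\epsilon$. Then
\[
a_*(x_j-D)_+\le(a_i^Tx-b_i-\epsilon)_++\sum_{j'}a_{ij'}(-x_{j'})_+ .
\]
For a fixed kernel, adding the bounds $x\le D$ therefore preserves $\FR$ and changes the residual by at most a constant factor.

Let $M,d$ be positive integers. We call $A$ \emph{$(M,d)$-local} if it has no zero column, each row has at most $M$ nonzero entries and $\norm{a_i}_1\le M$, and there is a metric $\varrho$ on the rows, possibly taking the value $\infty$, whose closed balls $B(i,r)$ satisfy:
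\begin{enumerate}
\item[(L1)] two rows that share a variable are at distance at most $1$;
\item[(L2)] $|B(i,r)|\le Mr^d$ for all $r\ge1$;
\item[(L3)] for each integer $r\ge1$, the ball $B(i,2r)$ is covered by $M$ balls of radius $r$.
\end{enumerate}
We assume throughout that $A$ is $(M,d)$-local, so that $\norm A\le M^{3/2}$. The letters $C,c$ denote positive constants that depend only on $M$ and $d$ unless stated otherwise. Rows at distance at most $1$ are \emph{neighbors}, and connectivity refers to this relation. For each variable $j$ we fix a row $\pi(j)$ in which it occurs.

A stencil on a $d$-dimensional grid is local. The next lemma shows that sparse t-products are local wherever their nonzero slices lie, because cyclic shifts commute.

\begin{lem}\label{lem:tensor}
Let $\A\in\mathbb R^{m\times l\times n}$ have $s$ nonzero frontal slices, each of bandwidth at most $w\ge1$, and no zero lateral slice. The matrix of $\X\mapsto\A\ast\X$ on $\mathbb R^{l\times p\times n}$, which has $N=mpn$ rows, is $(M,s)$-local with $M$ depending only on $s$, $w$ and a bound on the entries of $\A$.
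\end{lem}
\begin{proof}
Index the slices by $\mathbb Z_n$, and let $t_1,\dots,t_s$ be the positions of the nonzero ones. By the definition of the t-product,
\[
(\A\ast\X)(i,f,t)=\sum_{j}\sum_{a=1}^s\A(i,j,t_a)\,\X(j,f,t-t_a).
\]
Let $|t|_*$ be the least $r$ such that $t=\sum_{a\ge2}c_a(t_a-t_1)$ in $\mathbb Z_n$ for integers $|c_a|\le r$, or $\infty$ if there is none. Give the rows $(i,f,t)$ and $(i',f',t')$ the distance $\max\{|i-i'|/(2w),|t-t'|_*\}$ if $f=f'$, and $\infty$ otherwise. Then (L1) holds, and a ball of radius $r$ has at most $(4wr+1)(2r+1)^{s-1}$ rows. Halving the ranges of $i,c_2,\dots,c_s$ gives (L3) with $2^s$ balls.
\end{proof}

The only property of the algorithms used in our upper bounds is the one-step estimate
\begin{equation}\label{eq:step}
\expect[\dist(x^+,\FR)^2\mid x]\le\dist(x,\FR)^2-\frac{\res(x)^2}{Cq},
\end{equation}
where $q$ iterations cost $O(N)$ operations and are called a \emph{sweep}. For RK this holds with $q=N$ \cite{LL}. For TRK-L, let $\hat\A$ be the tensor that stacks all constraints, including the bounds, and take each step size to be half of the upper limit in \cite{ZHN}. The proof of \cite[Theorem 4.5]{ZHN} gives a decrease of $t_{\min}\res(x)^2/\|\hat\A\|_F^2$, where $t_{\min}$ is the smallest step size. In the setting of Lemma~\ref{lem:tensor}, we have $t_{\min}\ge1/s$ by Cauchy--Schwarz, $\|\hat\A\|_F^2\le Cm$, and an iteration costs $O(pn)$. So \eqref{eq:step} holds with $q=m$.

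The values of the entries of $A$ enter only through small submatrices. Let $h(k)\ge1$ be the least number that bounds the norm of the inverse of every nonsingular square submatrix of order at most $k$. If the entries are rationals with common denominator $q_0$, then Cramer's rule and Hadamard's inequality give $h(k)\le(2q_0M)^k$. If they lie in a fixed finite set of reals, then $h(k)$ has a bound independent of $N$.

For $\sigma\ge0$, let $I_i^\sigma=I_i+[-\sigma,\sigma]$. We call $(y,\nu)$ a \emph{multiplier} if, for some $\sigma\ge0$ and $z\in Q$, each $a_i^Tz-b_i$ lies in $I_i^\sigma$, each $y_i$ is in the normal cone of $I_i^\sigma$ at that point, and $\nu$ is in the normal cone of $Q$ at $z$. Write $J=\{j:\nu_j=0\}$. The multiplier is \emph{$k$-regular} if any $k$ or fewer rows in $\supp y$ are linearly independent after restriction to the columns $J$. Distinct connected components of a set of rows share no variable. Hence a $k$-regular multiplier satisfies
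\begin{equation}\label{eq:regular}
\norm{y_S}\le h(k)\norm{(A_S^Ty_S)_J}
\end{equation}
for every set $S$ of rows whose components have at most $k$ rows.

\begin{lem}\label{lem:mult}
\begin{enumerate}
\item[(a)] Let $\FR\ne\emptyset$, and let $z$ be the projection of $x$ onto $\FR$. There is a multiplier, $k$-regular for all $k$, with $x-z=A^Ty+\nu$. If $\norm y\le\Lambda\norm{x-z}$ and $\Lambda\ge1$, then $\dist(x,\FR)\le C\Lambda\res(x)$.
\item[(b)] If $\FR=\emptyset$ but every set of at most $k$ rows is feasible, then there is a $k$-regular multiplier with $y\ne0$ and $A^Ty+\nu=0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By Carath\'eodory's theorem, $x-z$ is a nonnegative combination of linearly independent outer normals of constraints active at $z$. This gives the multiplier, with $\sigma=0$. We have
\[
\norm{x-z}^2=y^TA(x-z)+\nu^T(x-z)\le\norm{(y,\nu)}\res(x),
\]
and $\norm\nu\le(1+\Lambda\norm A)\norm{x-z}$, which proves the claim.

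(b) Let $\sigma>0$ be the least value for which the system with intervals $I_i^\sigma$ has a solution $z$. At most one endpoint of each $I_i^\sigma$ is active at $z$. The optimality conditions of this linear program thus give a multiplier at $(\sigma,z)$ with $\norm y_1=1$ and $A^Ty+\nu=0$.

Among the nonzero multipliers at $(\sigma,z)$ with $A^Ty+\nu=0$, choose one of minimal support. Necessarily $y\neq0$. No nonzero solution of $A^Ty'+\nu'=0$ has strictly smaller support, since subtracting a suitable multiple of it would cancel an entry of $(y,\nu)$ without reversing any sign. If $x'\in Q$ satisfied the original constraints in $\supp y$, we would get
\[
0=(A^Ty+\nu)^T(z-x')\ge\sigma\norm y_1>0.
\]
So $\supp y$ is infeasible and has more than $k$ rows. Minimality now gives $k$-regularity.
\end{proof}

\begin{lem}\label{lem:perc}
Mark the rows independently, each with probability at most $p_0$. A given row lies in a connected set of $k$ marked rows with probability at most $(M^2p_0)^k$.
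\end{lem}
\begin{proof}
Such a set is traced out by a walk of $2(k-1)$ steps from the given row around a spanning tree. There are at most $M^{2k}$ such walks.
\end{proof}

\section{A Smoothed Hoffman Bound for Linear Constraints}\label{sec:main}
Let $b_1,\dots,b_N$ be independent with densities at most $\phi$, and let $G_i$ be the distribution function of $b_i$. Row $i$ is \emph{$t$-extreme} if $G_i(b_i)\notin(t,1-t)$, which has probability at most $2t$.

By Lemma~\ref{lem:mult}, it suffices to rule out multipliers for which $A^Ty+\nu$ is much smaller than $y$. We first show that, unless a small window is likely to be infeasible, almost all windows remain feasible when their data are moved. Such a multiplier must decay geometrically across these windows. It can therefore be cut down to a small set of rows that is nearly infeasible, and we show that such a set is unlikely to exist.

Set $k_0=4d(d+1)$. In this section, constants may also depend on $D\phi$ and on a bound for $h(k_0)$, and $N$ is large in terms of these quantities. Define
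\[
\ell=\lceil\log_2N\rceil,\quad \delta=\ell^{-1/(4d)},\quad \delta_1=\delta^{k_0}=\ell^{-(d+1)},\quad R=\lceil C_0/\delta\rceil,\quad r=20R\ell,
\]
where the constant $C_0$ is chosen in Lemma~\ref{lem:decay}. Thus $R\ge k_0$, $\delta_1\le\delta/2$ and $R^d\le C\ell^{1/4}$.

For a set $W$ of rows, write $\norm v_W=\sum_{i\in W}|v_i|$. To a multiplier we associate the vector $u$ given by
\[
u_i=\sum_{j:\,\pi(j)=i}|(A^Ty+\nu)_j|,\qquad\text{so that}\qquad\norm u\le\sqrt M\norm{A^Ty+\nu}.
\]

\begin{lem}\label{lem:cutoff}
Let $(y,\nu)$ be a multiplier for the data $b$. Suppose that $W$ is feasible for the data $b'$, and that $\chi\in[0,1]^N$ vanishes outside $W$. Then
\[
\sum_i\chi_iy_i(b_i-b_i')\le D\Big(\norm u_W+M\sum_i|y_i|\max_{i'\in B(i,1)}|\chi_i-\chi_{i'}|\Big).
\]
\end{lem}
\begin{proof}
Let $x'\in Q$ satisfy the rows $W$ with data $b'$. The normal cone conditions give $y_i(b_i-b_i')\le y_ia_i^T(z-x')$ for $i\in W$, and $0\le\nu_j(z_j-x_j')$ for all $j$. Adding these with weights $\chi_i$ and $\chi_{\pi(j)}$ bounds the left-hand side by
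\[
\sum_j(z_j-x_j')\Big(\chi_{\pi(j)}(A^Ty+\nu)_j+\sum_ia_{ij}y_i(\chi_i-\chi_{\pi(j)})\Big).
\]
Now use $|z_j-x_j'|\le D$, $\norm{a_i}_1\le M$ and (L1).
\end{proof}

We distinguish three kinds of rows.
\begin{itemize}
\item Row $i$ is \emph{risky} if $B(i,3R)$ is infeasible for some data $b'$ with $G_{i'}(b'_{i'})\in[\delta_1,1-\delta_1]$ for all $i'\in B(i,3R)$. This property is not random.
\item Row $i$ is \emph{unlucky} if $B(i,3R)$ contains a $\delta_1$-extreme row, or meets a connected set of $k_0$ rows that are all $\delta$-extreme.
\item Row $i$ is \emph{good} if it is neither risky nor unlucky.
\end{itemize}
Whether $i$ is unlucky depends only on the data in $B(i,4R)$. By Lemma~\ref{lem:perc},
\begin{equation}\label{eq:unlucky}
\prob(i\text{ is unlucky})\le M(3R)^d\big(2\delta_1+(2M^2\delta)^{k_0}\big)\le C\ell^{1/4}\delta_1 .
\end{equation}
Let $V=M(6R)^d$ and $K=\lceil V\ell\,\delta_1^{-V}\rceil$.

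\begin{lem}\label{lem:risky}
If more than $K$ rows are risky, then with probability at least $1-1/N$ some ball of radius $3R$ is infeasible.
\end{lem}
\begin{proof}
Let $i$ be risky, with witness $b'$. The data for which $B(i,3R)$ is feasible form a closed convex set. Separate $b'$ from this set by a linear functional $v$ that is larger at $b'$. The ball is then infeasible whenever $v_{i'}(b_{i'}-b'_{i'})\ge0$ for all of its rows, an event of probability at least $\delta_1^V$.

By (L2), we can greedily choose at least $K/V$ risky rows at mutual distances greater than $6R$. Their balls are disjoint. The probability that all of them are feasible is at most $(1-\delta_1^V)^{K/V}\le e^{-\ell}\le1/N$.
\end{proof}

\begin{lem}\label{lem:decay}
For a suitable constant $C_0$, the following holds. If $(y,\nu)$ is a $k_0$-regular multiplier and every row of $B(i,r)$ is good, then
\[
|y_i|\le C\delta^{-1}\norm u_{B(i,r)}+N^{-4}\norm y_1 .
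\]
\end{lem}
\begin{proof}
Let $E$ be the set of $\delta$-extreme rows, and first let $i$ be any good row. Define $b'_{i'}=b_{i'}$ on $E$, and $b'_{i'}=b_{i'}-\sign(y_{i'})\delta/(2\phi)$ off $E$. Each $G_{i'}$ is $\phi$-Lipschitz and $i$ is not unlucky, so $G_{i'}(b'_{i'})\in[\delta_1,1-\delta_1]$ on $B(i,3R)$. Since $i$ is not risky, this ball is feasible for $b'$. Lemma~\ref{lem:cutoff} with $\chi_{i'}=\min\{1,(3-\varrho(i,i')/R)_+\}$ gives
\begin{equation}\label{eq:offE}
\norm y_{B(i,2R)\setminus E}\le\frac{2D\phi}\delta\Big(\norm u_{B(i,4R)}+\frac MR\norm y_{B(i,4R)}\Big).
\end{equation}

Next, let $S$ be a component of $E$ that meets $B(i,R)$, and let $S^+$ consist of $S$ and its neighbors. Then $|S|<k_0$, $S^+\subset B(i,2R)$, and $S^+\setminus S$ avoids $E$. For each $j\in J$ that occurs in $S$, we have $\pi(j)\in S^+$ and
\[
(A_S^Ty_S)_j=(A^Ty+\nu)_j-\sum_{i'\in S^+\setminus S}a_{i'j}y_{i'} .
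\]
By \eqref{eq:regular}, it follows that $\norm y_S\le\sqrt{k_0}\,h(k_0)(\norm u_{S^+}+M\norm y_{S^+\setminus S})$. Each row lies in at most $M$ of the sets $S^+$. Summing over $S$ and using \eqref{eq:offE}, we obtain
\[
Y_i:=\norm y_{B(i,R)}\le\frac{C_1}\delta\Big(\norm u_{B(i,4R)}+\frac1R\norm y_{B(i,4R)}\Big),
\]
where $C_1$ does not depend on $C_0$. By (L3), $B(i,4R)$ is covered by at most $M^2$ balls of radius $R$ with centers in $B(i,5R)$. The choice $C_0=2M^2C_1$ therefore yields, for every good row $i$,
\[
Y_i\le\frac{C_1}\delta\norm u_{B(i,4R)}+\frac12\max_{i'\in B(i,5R)}Y_{i'} .
\]
If all rows of $B(i,r)$ are good, this inequality can be applied $4\ell$ times in succession without leaving $B(i,r)$. The claim follows from $|y_i|\le Y_i$, $Y_{i'}\le\norm y_1$ and $2^{-4\ell}\le N^{-4}$.
\end{proof}

The \emph{boundary} $\partial W$ of a set $W$ consists of the rows in $W$ with a neighbor outside $W$, together with the rows outside $W$ with a neighbor in $W$. Set
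\[
\bar R=20(K+1)r\ell,\qquad H=M\bar R^d=\exp\big(O(\ell^{1/4}\log\ell)\big).
\]
A ball of radius $\bar R$ has at most $H$ rows.

\begin{lem}\label{lem:moat}
Suppose that at most $K$ rows are risky. With probability at least $1-1/N$, every row $i_0$ belongs to a set $W\subset B(i_0,\bar R)$ such that, for each $i\in\partial W$, the ball $B(i,r)$ consists of good rows and lies in $B(i_0,\bar R)$.
\end{lem}
\begin{proof}
Call a sequence of rows a \emph{chain} if consecutive rows are within distance $3r$. Suppose that a chain of unlucky rows has endpoints more than $4r\ell$ apart. Let $i_1$ be its first row. Given $i_t$, let $i_{t+1}$ be the successor of the last row of the chain within distance $r$ of $i_t$. This produces unlucky rows $i_1,\dots,i_\ell$ with $\varrho(i_t,i_{t+1})\le4r$ and with mutual distances greater than $r\ge8R$. For a fixed sequence with these distances, the $\ell$ events are independent. By (L2) and \eqref{eq:unlucky}, such a chain exists with probability at most
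\[
N\big(M(4r)^d\,C\ell^{1/4}\delta_1\big)^\ell\le N(C\ell^{-1/2})^\ell\le1/N .
\]

Assume that there is no such chain. Let $Z$ be the set of rows reached from $i_0$ by chains in which no row after $i_0$ is good; in particular $i_0\in Z$. Such a chain, once repetitions are removed, contains at most $K+1$ rows that are risky or equal to $i_0$. Each of them is followed by a possibly empty run of unlucky rows. Hence
\[
Z\subset B\big(i_0,(K+1)(4r\ell+6r)\big).
\]
Take $W=\{i:\varrho(i,Z)\le r+2\}$. Each $i\in\partial W$ satisfies $r+1<\varrho(i,Z)\le r+3$. Any row outside $Z$ that is not good is more than $3r$ from $Z$, and so more than $r$ from $i$. Thus $B(i,r)$ consists of good rows. The containments follow from the choice of $\bar R$.
\end{proof}

Let $\mathcal F$ be the set of data for which every set of at most $H$ rows is feasible. It is closed and convex. The next lemma plays the role of Wegner's estimate. Its essential feature is that the union bound over all rows costs a factor $H$ rather than $N$. We write $\mathbf e_i$ for the $i$-th coordinate vector.

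\begin{lem}\label{lem:wegner}
Let $\alpha,\eta\in(0,1)$ and $\tau=\alpha\eta/(2\phi H)$. With probability at least $1-\alpha$, either $b\notin\mathcal F$, or $b\pm\tau\mathbf e_i\in\mathcal F$ for every row $i$ that is not $\eta$-extreme.
\end{lem}
\begin{proof}
Fix $i$ and condition on all coordinates other than $b_i$. The values of $b_i$ for which $b\in\mathcal F$ form a closed interval $\mathcal J_i$, possibly empty. Suppose that $b\in\mathcal F$, $b-\tau\mathbf e_i\notin\mathcal F$ and $G_i(b_i)>\eta$. Then $\mathcal J_i$ has a finite left endpoint $t$ with $b_i\in[t,t+\tau)$, and $G_i(t)\ge\eta-\phi\tau\ge\eta/2$. The conditional probability of this event is therefore either zero or at most
\[
\phi\tau\le\frac{2\phi\tau}\eta G_i(t)=\frac\alpha HG_i(t).
\]
The right endpoint is treated in the same way. So the conclusion fails at row $i$ with probability at most $(\alpha/H)\,\prob(b\notin\mathcal F,\ \mathcal J_i\ne\emptyset)$.

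If $b\notin\mathcal F$, then some set $W$ of at most $H$ rows is infeasible, and $\mathcal J_i=\emptyset$ for every $i\notin W$. Hence $\sum_i\prob(b\notin\mathcal F,\ \mathcal J_i\ne\emptyset)\le H$, which finishes the proof.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $A$ be $(M,d)$-local, and let $b_1,\dots,b_N$ be independent with densities at most $\phi$. There is $N_0$, depending only on $M$, $d$, $D\phi$ and a bound for $h(k_0)$, with the following property. Let $N\ge N_0$, let $k$ be an integer with $k_0\le k\le\log N$, and let $\alpha\in(0,1)$ satisfy $\alpha^{-1}h(k)N^{2/k}\le N^2$. With probability at least $1-\alpha-2/N$, one of the following holds for the system \eqref{eq:sys}:
\begin{enumerate}
\item[(i)] some set of at most $\exp((\log N)^{1/3})$ rows is infeasible;
\item[(ii)] $\FR\ne\emptyset$ and $\gamma\le\alpha^{-1}h(k)\,N^{2/k}\exp((\log N)^{1/3})$.
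\end{enumerate}
\end{thm}
\begin{proof}
For large $N$ we have $k\le H\le\exp((\log N)^{1/3})$. If more than $K$ rows are risky, then Lemma~\ref{lem:risky} gives (i) with the required probability. Suppose instead that at most $K$ rows are risky, and set $\eta=N^{-2/k}/(2M^2)$. By Lemma~\ref{lem:perc}, with probability at least $1-1/N$ every component of the set of $\eta$-extreme rows has fewer than $k$ rows. Assume this event and those of Lemmas~\ref{lem:moat} and~\ref{lem:wegner}. If $b\notin\mathcal F$ then (i) holds, so assume also that $b\in\mathcal F$. The rest of the proof is deterministic.

Let $(y,\nu)$ be any $k$-regular multiplier. Take a row $i_0$ that is not $\eta$-extreme, and the set $W$ given for it by Lemma~\ref{lem:moat}. Since $|W|\le H$, Lemma~\ref{lem:wegner} shows that $W$ is feasible for $b'=b-\tau\sign(y_{i_0})\mathbf e_{i_0}$. Apply Lemma~\ref{lem:cutoff} with $\chi$ the indicator of $W$, and then Lemma~\ref{lem:decay} to each of the at most $H$ rows of $\partial W$. This gives
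\[
\tau|y_{i_0}|\le D\big(\norm u_W+M\norm y_{\partial W}\big)\le CDH\big(\delta^{-1}\norm u_{B(i_0,\bar R)}+N^{-4}\norm y_1\big).
\]
Write $y=y'+y''$, where $y''$ is the restriction of $y$ to the $\eta$-extreme rows. By Cauchy--Schwarz, $\sum_{i_0}\norm u_{B(i_0,\bar R)}^2\le H^2\norm u^2$ and $\norm y_1\le\sqrt N\norm y$. Taking the Euclidean norm over $i_0$, we get
\[
\norm{y'}\le\frac{CH^3}{\alpha\eta\delta}\big(\norm{A^Ty+\nu}+N^{-3}\norm y\big).
\]
By \eqref{eq:regular}, $\norm{y''}\le h(k)(\norm{A^Ty+\nu}+\norm A\norm{y'})$. Consequently
\[
\norm y\le\Lambda\big(\norm{A^Ty+\nu}+N^{-3}\norm y\big),\qquad\Lambda=\frac{CH^3}\delta\cdot\frac{h(k)N^{2/k}}\alpha .
\]
For large $N$ we have $\Lambda\le N^3/2$. Hence every $k$-regular multiplier satisfies
\[
\norm y\le2\Lambda\norm{A^Ty+\nu}.
\]
Lemma~\ref{lem:mult}(b) now shows that $\FR\ne\emptyset$, and Lemma~\ref{lem:mult}(a) gives $\gamma\le C\Lambda$. Since $CH^3/\delta\le\exp((\log N)^{1/3})$ for large $N$, this is (ii).
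\end{proof}

{\bf Implications for convergence.} Suppose that $h(k)\le\lambda^k$ for a constant $\lambda$, as for rational entries with a fixed denominator. Take $k=\lceil\sqrt{\log N}\rceil$ and $\alpha=e^{-\sqrt{\log N}}$. Then (ii) becomes \eqref{eq:headline}, with a constant in the exponent that depends only on $\lambda$. For entries in a fixed finite set of reals, take $\alpha=1/\log N$ and let $k$ tend to infinity slowly enough that $h(k)\le\log N$. This gives $\gamma\le N^{o(1)}$.

In either case, \eqref{eq:step} shows that under (ii) RK and TRK-L reach
\[
\expect\dist(x,\FR)^2\le\zeta^2\dist(x^{(0)},\FR)^2
\]
within $O(\gamma^2\log(1/\zeta))$ sweeps, that is, in $N^{1+o(1)}\log(1/\zeta)$ operations.

The theorem also gives a test for feasibility. A minimal infeasible set is connected, so under (i) it lies in a ball of radius $\exp((\log N)^{1/3})$. With probability $1-o(1)$, the system is therefore feasible exactly when all $N$ such balls are, and each ball has $N^{o(1)}$ rows.

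\section{Size-Independent Convergence for Noisy Deblurring}\label{sec:planted}
We now assume in addition that a fixed point $x^\circ$ is feasible almost surely, as in \eqref{eq:deblur}. Constants again depend only on $M$ and $d$. By increasing $\phi$ if necessary, we take $D\phi\ge1$.

For $0<\mu\le D$, call row $i$ \emph{tight} if the closed interval of radius $\mu$ about $a_i^Tx^\circ-b_i$ is not contained in $I_i$. Rows are tight independently, each with probability at most $2\phi\mu$. Given $k\ge1$, let $T$ be the union of the components of the tight set that have fewer than $k$ rows, and let $U$ be the set of remaining tight rows. By Lemma~\ref{lem:perc},
\begin{equation}\label{eq:U}
\expect|U|\le N(2M^2\phi\mu)^k .
\end{equation}
Let $\FR_T$ be the set of points of $Q$ that satisfy the rows $T$. Applying Lemma~\ref{lem:mult}(a) and \eqref{eq:regular} to this subsystem gives
\begin{equation}\label{eq:T}
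\dist(x,\FR_T)\le Ch(k)\res(x).
\end{equation}

Robinson \cite{Robinson} repairs an infeasible point by moving it toward a strictly feasible one. In the next lemma, the length of this move varies slowly from place to place.

\begin{lem}\label{lem:repair}
For all $x$,
\[
\dist(x,\FR)\le C(kD/\mu)^{1+d/2}\big(\res(x)+\dist(x,\FR_T)+\mu|U|^{1/2}\big).
\]
\end{lem}
\begin{proof}
The residual is $C$-Lipschitz, so after projecting we may assume that $x\in\FR_T$. Set $v_i=\mu$ for $i\in U$, and $v_i=\dist(a_i^Tx-b_i,I_i)$ otherwise. With $\kappa=\mu/(4MDk)$, define
\[
\theta_i=\min\Big\{1,\ \frac2\mu\max_{i'}v_{i'}e^{-\kappa\varrho(i,i')}\Big\}.
\]
Since $\kappa k\le1/4$, we have $|\theta_{i'}-\theta_i|\le(e^{\kappa k}-1)\theta_i\le2\kappa k\theta_i$ whenever $\varrho(i,i')\le k$.

Choose a representative row in each component of $T$. If variable $j$ occurs in such a component, let $\pi'(j)$ be its representative. Otherwise let $\pi'(j)=\pi(j)$. In both cases $\varrho(i,\pi'(j))\le k$ whenever $a_{ij}\ne0$. Define $x'\in Q$ by
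\[
x'_j=x_j+\theta_{\pi'(j)}(x_j^\circ-x_j).
\]
We claim that $x'\in\FR$. On the variables of a component of $T$, the point $x'$ is a convex combination of $x$ and $x^\circ$, so these rows are satisfied. On the variables of a row in $U$ we have $x'=x^\circ$, because $2e^{-1/4}>1$. For any other row $i$,
\[
a_i^Tx'-b_i=(1-\theta_i)(a_i^Tx-b_i)+\theta_i(a_i^Tx^\circ-b_i)+\omega_i,\qquad|\omega_i|\le2MD\kappa k\theta_i=\frac{\mu\theta_i}2 .
\]
Replacing $a_i^Tx-b_i$ by the nearest point of $I_i$ changes the right-hand side by $(1-\theta_i)v_i\le\mu\theta_i/2$. The two errors total at most $\mu\theta_i$. They are absorbed by the margin $\mu$ of $x^\circ$ in this row, which proves the claim.

Finally, (L2) gives $\sum_ie^{-2\kappa\varrho(i,i')}\le C\kappa^{-d}$. Hence
\[
\norm{x'-x}^2\le CD^2\sum_i\theta_i^2\le C(D/\mu)^2\kappa^{-d}\norm v^2,
\]
and $\norm v^2\le\res(x)^2+\mu^2|U|$.
\end{proof}

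\begin{thm}\label{thm:planted}
Let $A$ be $(M,d)$-local, let the $b_i$ be independent with densities at most $\phi\ge1/D$, and suppose that a fixed point is feasible almost surely.
\begin{enumerate}
\item[(a)] For each $k\ge1$, with probability at least $1-1/N$,
\[
\gamma\le Ch(k)\big(kD\phi N^{2/k}\big)^{1+d/2}.
\]
\item[(b)] Suppose that $h(k)\le\lambda^k$ for all $k$. Let $x^{(t)}$ be the iterate after $t$ sweeps of a method satisfying \eqref{eq:step}, started at any $x^{(0)}\in Q$, which may depend on $b$. For all $t\ge t_0:=(D\phi)^{d+2}$,
\[
\frac1N\,\expect\dist(x^{(t)},\FR)^2\le CD^2(D\phi)^d\exp\big(-c\log^2(t/t_0)\big).
\]
Here the expectation is over $b$ and the algorithm, and $C,c$ may also depend on $\lambda$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Take $\mu=N^{-2/k}/(2M^2\phi)$. By \eqref{eq:U}, $U$ is empty with probability at least $1-1/N$. Now combine Lemma~\ref{lem:repair} with \eqref{eq:T}.

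(b) Take $\mu=e^{-k}/(2M^2\phi)$, so that $\expect|U|\le Ne^{-k^2}$. By Lemma~\ref{lem:repair} and \eqref{eq:T}, there is a constant $C_2\ge1$ such that
\[
\dist(x,\FR)^2\le\Gamma\big(\res(x)^2+\phi^{-2}|U|\big),\qquad\Gamma=t_0e^{C_2k}.
\]
Insert this in \eqref{eq:step} and iterate $qt$ times with $b$ fixed. Then average over $b$. Since $\dist(x^{(0)},\FR)^2\le MND^2$, we obtain
\[
\frac1N\,\expect\dist(x^{(t)},\FR)^2\le MD^2e^{-t/(C\Gamma)}+D^2(D\phi)^de^{C_2k-k^2}.
\]
Choose $k=\lfloor\log(t/t_0)/(2C_2)\rfloor$. If $k\ge1$, then $t/\Gamma\ge\sqrt{t/t_0}$ and both terms obey the stated bound. If $k=0$, then $t/t_0$ is bounded, and the claim holds because the expected squared distance does not increase.
\end{proof}

The factor $h(k)$ is the price of resolving a cluster of tight rows one row at a time. Algorithm~\ref{alg:window} avoids it by projecting onto whole windows. Let $\FR_i$ be the polyhedron defined by the rows of $B(i,\lceil2\log N\rceil)$ and the bounds on the variables that occur in them. Projection onto $\FR_i$ is a convex quadratic program with $O(\log^dN)$ variables and constraints.

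\begin{algorithm}[!htp]
\caption{Window RK for local linear constraints}\label{alg:window}
\begin{algorithmic}[1]
\State \textbf{Input:} initial point $x$, system \eqref{eq:sys}, metric $\varrho$
\For{each iteration}
\State Sample $i$ uniformly from $\{1,\dots,N\}$
\State Replace $x$ by its orthogonal projection onto $\FR_i$
\EndFor
\State \textbf{Output:} $x$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:window}
Under the hypotheses of Theorem~\ref{thm:planted}(a), with $N\ge2$, the following holds with probability at least $1-1/N$. At every $x$, Algorithm~\ref{alg:window} satisfies
\[
\expect[\dist(x^+,\FR)^2\mid x]\le\left(1-\frac1{CN(D\phi\log N)^{d+2}}\right)\dist(x,\FR)^2 .
\]
No bound on $h$ is required.
\end{thm}
\begin{proof}
Take $k=\lceil2\log N\rceil$ and $\mu=1/(2eM^2\phi)$. By \eqref{eq:U}, $U$ is empty with probability at least $1-1/N$.

The set $\FR_T$ is a product over the components of $T$ and the remaining variables. A component that contains row $i$ lies in $B(i,k)$, so its factor contributes at most $\dist(x,\FR_i)^2$ to $\dist(x,\FR_T)^2$. Moreover, the violations of row $i$ and of the bounds on the variables with $\pi(j)=i$ have norm at most $C\dist(x,\FR_i)$. Lemma~\ref{lem:repair} therefore gives
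\[
\dist(x,\FR)^2\le C(D\phi\log N)^{d+2}\sum_i\dist(x,\FR_i)^2 .
\]
Since $\FR\subset\FR_i$, projecting onto $\FR_i$ lowers $\dist(x,\FR)^2$ by at least $\dist(x,\FR_i)^2$. Averaging over $i$ completes the proof.
\end{proof}

\section{Lower Bounds and a Comparison of the Methods}\label{sec:lower}
Consider the blur $(Ax)_i=2x_i+x_{i+1}$ on $\mathbb Z_N$. It is the t-product with a $1\times1\times N$ tensor whose Fourier coefficients have modulus between $1$ and $3$. We take the deblurring problem
\begin{equation}\label{eq:example}
\norm{Ax-b}_\infty\le1,\qquad0\le x\le3,\qquad b=Ax^\circ+\xi,
\end{equation}
with $x^\circ\in\{0,1\}^N$ and $\xi\in[-1,1]^N$. The upper bounds are redundant. Since $m=1$, a sweep of TRK-L is one iteration.

\begin{thm}\label{thm:lower}
The following hold for \eqref{eq:example}.
\begin{enumerate}
\item[(a)] For each $N\ge3$, there are $x^\circ$ and $\xi$ with $\gamma\ge2^{N-3}$.
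\item[(b)] Let $\xi$ be uniform. There is $x^\circ$ such that, with probability $1-o(1)$, we have $\gamma\ge\exp(c\sqrt{\log N})$, and from some starting point in $Q$ TRK-L needs $\exp(c\sqrt{\log N})$ sweeps to reduce the distance to $\FR$ by a factor of $10$.
\item[(c)] Let $\xi$ be uniform, $t\ge2$ and $N\ge\log_2t+5$. There are $x^\circ$ and a starting point in $Q$, depending on $\xi$, for which TRK-L has
\[
\frac1N\,\expect\dist(x^{(t)},\FR)^2\ge\exp(-C\log^2t).
\]
\end{enumerate}
The statements about TRK-L hold for all step sizes allowed in \cite{ZHN}.
\end{thm}
\begin{proof}
Fix $2\le k\le N-1$, and set $\beta=2^{-k-1}$. Let $x^\circ$ be $0$ at the multiples of $k+1$ in $\{0,\dots,N-1\}$ and $1$ elsewhere. For such a multiple $o$ with $o+k\le N-1$, call $\{o,\dots,o+k\}$ a \emph{trap} if
\[
(-1)^j\xi_{o+j}\le-1+\beta/4\quad(0\le j<k),\qquad|\xi_{o+k}|\le1/2 .
\]
For uniform noise, these $\lfloor N/(k+1)\rfloor$ events are independent, and each has probability $2^{-k(k+4)-1}$. Let $n_*$ be the number of traps.

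Define $x^{(0)}=x^\circ+v$, where $v_{o+j}=\beta(-2)^{j-1}$ for $1\le j\le k$ on each trap, and $v=0$ elsewhere. Then $x^{(0)}\in Q$ and $\norm v\le\sqrt{n_*}/2$. On a trap, $Av$ equals $\beta$ in the first row, $\pm1/2$ in the last row, and $0$ in between. Only the first row can be violated, so
\[
\res(x^{(0)})\le\beta\sqrt{n_*}.
\]

If $x^\circ+w$ is feasible, then $(-1)^j(Aw)_{o+j}\le\beta/4$ for $0\le j<k$ on each trap. Adding these inequalities with weights $2^{-j}$ gives
\[
2w_o+(-1/2)^{k-1}w_{o+k}\le\beta/2 .
\]
Now $w_o\ge0$, while $(-1/2)^{k-1}v_{o+k}=\beta$. It follows that $|v_{o+k}-w_{o+k}|\ge2^{k-2}\beta=1/8$. Thus $\dist(x^{(0)},\FR)\ge\sqrt{n_*}/8$, and $\gamma\ge2^{k-2}$ whenever $n_*\ge1$.

Each update of TRK-L is a gradient step on a convex function, with length less than twice the inverse of its smoothness constant. It is therefore a nonexpansive map. This map moves $x^{(0)}$ by at most $\res(x^{(0)})$, because $\norm A=3$ and $x^{(0)}\in Q$. By induction, $\norm{x^{(t)}-x^{(0)}}\le t\beta\sqrt{n_*}$. Hence
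\[
\dist(x^{(t)},\FR)\ge\frac{\sqrt{n_*}}{16}\ge\frac18\dist(x^{(0)},\FR)\qquad\text{for all }t\le2^{k-3}.
\]

For (a), take $k=N-1$ and choose $\xi$ to form a trap. For (b), take $k=\lfloor\frac12\sqrt{\log_2N}\rfloor$. Each segment is then a trap with probability $N^{-1/4-o(1)}$, so $n_*\ge1$ with probability $1-o(1)$. For (c), take $k=\lceil\log_2t\rceil+3$ and use $\expect n_*\ge N2^{-k(k+4)-2}/(k+1)$.
\end{proof}

The same example slows down single-row RK. Perturb $x^\circ$ on one trap only. The single row that can be violated at $x^{(0)}$ is sampled with probability at most $1/N$, so the induction above gives $\expect\norm{x^{(t)}-x^{(0)}}\le t\beta$ after $t$ sweeps. Both RK and TRK-L thus need $N\exp(c\sqrt{\log N})$ row operations on \eqref{eq:example}. By Theorem~\ref{thm:window}, Algorithm~\ref{alg:window} needs only $O(N\log^3N)$ projections onto blocks of $O(\log N)$ rows. The saving in iterations over RK exceeds every power of the block size.

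Finally, sparsity alone would not suffice for Theorem~\ref{thm:main}. Place variables on a complete binary tree of depth $L$. For each of the $N=2^L-1$ internal vertices $v$, with children $v'$ and $v''$, impose
\[
3x_v-2x_{v'}-2x_{v''}\le b_v,
\]
where $b_v$ is uniform on $[0,1]$. Let all variables lie in $[-3,3]$, and let the root variable be nonnegative. Then $0$ is always feasible. Define $x$ to be $-1$ at the root, and recursively $x_{v'}=x_{v''}=(3x_v-b_v)/4$. This point satisfies every row with equality and has residual $1$. For any feasible $x'$, the sum of $x'-x$ over a level is at least $1$ at the root, and grows by a factor of at least $3/2$ per level. Hence, for every $b$,
\[
\gamma\ge(3/2)^L2^{-L/2}\ge N^{0.08}.
\]
By Lemma~\ref{lem:tensor}, a sparse banded t-product cannot contain this kind of exponential growth.

\section{Conclusions}\label{sec:conclude}
Noise in the right-hand side lowers the Hoffman constant of a local rational system from exponential to $\exp(O(\sqrt{\log N}))$, unless the system has a small infeasible subsystem, and this bound is sharp. The linear rates of \cite{LL,ZHN} thereby become almost linear running times for sparse tensor feasibility problems, including noisy nonnegative deblurring. The feature of the t-product responsible is the slow growth of its constraint graph; its Fourier spectrum plays no role in the bounds.

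The results are asymptotic. In particular, the threshold $N_0$ in Theorem~\ref{thm:main} grows rapidly with $D\phi$, whereas the bounds of Section~\ref{sec:planted} are polynomial in $D\phi$. Our arguments do not cover tensors with dense tubes, noise-free equality constraints, or problems with an objective function.

\end{document}
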